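# A Dichotomy for Semialgebraic Query Workloads Under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workloads of counting queries are often generated from a *template*, a predicate on attributes with adjustable parameters. We study every template built from polynomial inequalities, with generic parameter values and the worst placement of $n$ cells. We prove that the least squared error per query of the matrix mechanism is either $\Theta(\log^{2c}n)$ for an integer $c$, or $\Omega(\sqrt n)$. A curvature condition on the template decides which. For nonzero templates on two attributes, the only rates are $1$, $\log^2 n$, $\log^4 n$ and $\sqrt n$. For templates that are affine in their parameters, we determine the polynomial rate in every dimension, up to logarithmic factors. For fixed small $\epsilon,\delta>0$ and unrestricted database size, the same classification holds for the best of all differentially private mechanisms.

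## 1 Introduction

Differential privacy [1] requires noise in the answers to counting queries, and the amount depends on which queries are asked together. Li and Miklau [2] proposed to measure this *workload complexity* by the least error of the matrix mechanism [3]. They bounded that error from below by the singular values of the workload and compared several workloads numerically. They also observed that VC dimension is too coarse for the purpose. This paper asks which feature of a query makes a workload hard, and which degrees of hardness can occur.

Consider a database of locations $(x_1,x_2)$, drawn from $n$ possible sites. An analyst chooses parameters $(a_1,a_2)$ and counts the individuals who satisfy one of these predicates:
$$x_1a_2\le x_2a_1,\qquad x_1\le a_1\ \wedge\ x_2\le a_2,\qquad x_2\le a_1x_1+a_2 .$$
Each family has VC dimension two. Yet the least squared errors per query grow as $\log^2n$, $\log^4n$ and $\sqrt n$, respectively [4, 5].

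Such rates have been found one family at a time: for halfspaces [4], for boxes [5], and for polytopes with prescribed facet directions [6]. They leave open whether some other predicate has error $\log^3 n$, or $2^{\sqrt{\log n}}$, or $n^{1/10}$. We show that, with generic parameters, no predicate built from polynomial inequalities does.

There are two cases. If some piece of the predicate's boundary is curved, in a sense that involves attributes and parameters jointly, the error is $\Omega(\sqrt n)$. Otherwise the predicate is a finite signed sum of orthogonal range predicates, after nonlinear changes of variables. The error is then $\Theta(\log^{2c}n)$, where $c$ is the largest dimension of range that the sum needs.

Sec. 3 states the classification and the lower bound for curved boundaries. Sec. 4 gives the structure theorem for the remaining templates and constructs strategies. Sec. 5 applies the results and describes their limits. In particular, the polynomial exponent remains undetermined for some templates with at least three attributes and three parameters. The longer proofs are in the appendix.

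## 2 Background

### 2.1 Data model and query templates

A subset of Euclidean space is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

**Definition 2.1 (Template).** A *template* is a semialgebraic set $R\subseteq\mathbb R^d\times\mathbb R^p$. We write $F(x,a)$ for its indicator, where $x$ lists the $d$ attributes and $a$ the $p$ parameters.

The domain is a finite set $P\subset\mathbb R^d$ of *cells*, and a database is a vector $\mathbf h\in\mathbb N^P$ of cell counts. A parameter $a$ defines the linear query $(F(x,a))_{x\in P}$.

**Definition 2.2 (Workload of a template).** A query is *generic* if the parameters that produce it have positive Lebesgue measure. A *workload of $R$* is a matrix $W$ whose rows are generic queries over a common domain. Rows may repeat.

For a given domain, almost every parameter gives a generic query. The definition excludes only queries that need an exact tie. We assume that $R$ has a nonzero generic query over some domain. Constants in asymptotic notation may depend on $R$.

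### 2.2 Error of the matrix mechanism

Two databases are neighbors if they differ by adding or removing one record. A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal K(\mathbf h)\in S]\le e^\epsilon\Pr[\mathcal K(\mathbf h')\in S]+\delta$ for all neighbors and all events $S$.

Given a factorization $W=BA$, the matrix mechanism answers the *strategy* $A$ with Gaussian noise and multiplies the result by $B$. Let $\Delta(A)$ be the largest Euclidean norm of a column of $A$. Up to a factor depending only on $\epsilon$ and $\delta$, the least total squared error is
$$\mathrm{MinError}(W)=\inf_{W=BA}\Delta(A)^2\,\|B\|_F^2 .$$

The factorization norm $\gamma(W)$ is the least product of $\Delta(A)$ and the largest row norm of $B$. Let $\|\cdot\|_*$ denote the sum of the singular values. For an $m\times n$ workload,
$$\frac{\|W\|_*^2}{mn}\ \le\ \frac{\mathrm{MinError}(W)}{m}\ \le\ \gamma(W)^2. \tag{1}$$
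The first inequality is the *singular value bound* of [2], and the second is immediate.

The norm $\gamma$ does not increase when rows or columns are deleted, repeated, or multiplied by numbers in $[-1,1]$. It has the dual form
$$\gamma(W)=\max_{\mu,\nu}\big\|\operatorname{diag}(\sqrt\mu)\,W\operatorname{diag}(\sqrt\nu)\big\|_*, \tag{2}$$
where $\mu$ and $\nu$ are probability vectors on the rows and columns [5].

Lower bounds on $\mathrm{MinError}$ apply to all mechanisms. This is known [7], and App. A.4 proves the form we use.

**Proposition 2.1.** Let $0<\epsilon+\delta\le1/4$. If an $(\epsilon,\delta)$-differentially private mechanism answers $W$ with expected total squared error at most $T$ on every database, then $\mathrm{MinError}(W)\le720(\epsilon+\delta)^2T$.

### 2.3 The classification problem

**Problem 2.1.** Given a template $R$, determine the growth of
$$E_R(n)=\sup\ \mathrm{MinError}(W)/m,$$
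where $W$ ranges over the workloads of $R$ with at most $n$ cells and any number $m$ of queries.

## 3 Theoretical Analysis

### 3.1 The rank of a template

We look at smooth pieces of boundary across which the predicate changes value. Cells may lie on a lower-dimensional surface, so we allow the attributes to be restricted to one.

**Definition 3.1 (Wall and rank).** After a permutation of the parameters, write $a=(u,t)$ with $t\in\mathbb R$. A *wall* consists of

- open sets $U\subseteq\mathbb R^e$ and $V\subseteq\mathbb R^{p-1}$, and an open interval $J$;
- a smooth embedding $\xi:U\to\mathbb R^d$;
- a smooth function $S:U\times V\to J$,

such that, on $U\times V\times J$, the function $F(\xi(x),(u,t))$ takes one value where $t>S(x,u)$ and the other value where $t<S(x,u)$.

The rank of the wall at $(x,u)$ is the rank of the derivative of the map
$$x\longmapsto\big(S(x,u),\nabla_uS(x,u)\big).$$
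The *rank* $\rho$ of $R$ is the largest rank at any point of any wall, or $0$ if there is no wall.

Clearly $\rho\le\min(d,p)$. A comparison $f(x)<g(a)$ has rank at most one, however complicated $f$ and $g$ are. For $x_2\le a_1x_1+a_2$ we have $S=x_2-ux_1$. The map is then $x\mapsto(x_2-ux_1,-x_1)$, which has rank two.

### 3.2 The dichotomy

Call $R$ *affine in its parameters* if it is a Boolean combination of sign conditions on functions $h_0(x)+\sum_ja_jh_j(x)$, with arbitrary semialgebraic $h_j$.

**Theorem 3.1 (Dichotomy).** Let $R$ be a template of rank $\rho$, and let $q=\min(d,p)$.

1. If $\rho\le1$, there is an integer $0\le c\le q$ such that $E_R(n)=\Theta(\log^{2c}n)$.
2. If $\rho\ge2$, then $E_R(n)=\Omega(n^{1-1/\rho})$ and $E_R(n)=O(n^{1-1/q})$.
3. If $\rho\ge2$ and $R$ is affine in its parameters, then $E_R(n)\le n^{1-1/\rho}\log^{O(1)}n$.

The lower bounds are instances of the singular value bound. The upper bounds hold for $\gamma^2$, so they control the error of every query in the workload.

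Part 1 follows from Thm. 4.1 and Prop. 4.1. Part 2 follows from Props. 3.1 and 4.2, and part 3 is Prop. 4.3.

### 3.3 The singular value bound at a wall

**Proposition 3.1.** If $R$ has rank $\rho\ge2$, then $E_R(n)=\Omega(n^{1-1/\rho})$.

The proof places a grid of cells in a small part of $U$. To each cell it attaches an oscillating test function, concentrated on the queries whose boundary passes close to that cell. The rank condition makes these test functions almost orthogonal. Each one still correlates with its own column of the workload, so the singular values must have a large sum. Details are in App. A.1.

## 4 Strategy Selection

### 4.1 Templates of rank at most one

**Definition 4.1 (Comparison sum).** A *comparison sum of degree at most $c$* is a finite integer combination of functions
$$\mathbf 1[x\in X]\ \mathbf 1[a\in Y]\ \prod_{i=1}^{c'}\mathbf 1[f_i(x)<g_i(a)],\qquad 0\le c'\le c,$$
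with $X,Y,f_i,g_i$ semialgebraic. It *represents* $F$ if, for every $x$, it equals $F(x,a)$ for almost every $a$.

**Theorem 4.1 (Structure).** If $\rho\le1$, there is an integer $0\le c\le q$ such that $F$ is represented by a comparison sum of degree at most $c$, and $E_R(n)=\Omega(\log^{2c}n)$.

The proof, in App. A.2, first covers the boundary by finitely many hypersurfaces $f_i(x)=g_i(a)$. This does not finish the argument, for two reasons. The signs of the comparisons need not determine $F$, since a region of fixed signs can be disconnected. Also, the number of hypersurfaces can far exceed $c$.

We handle both by taking the jump of $F$ across one hypersurface, then the jump of that jump across another, and so on. The length of the longest sequence with a nonzero result bounds the degree. That same sequence produces a hard workload.

A comparison sum gives a simple strategy. As in [2], a *level* is the set of counting queries for the parts of a partition of the cells.

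**Proposition 4.1.** Suppose a comparison sum of degree at most $c$ represents $F$. On every domain of $n$ cells there is a strategy of $O(\log^cn)$ levels such that each generic query is a combination of $O(\log^cn)$ strategy queries, with bounded integer coefficients. Hence $\gamma(W)^2=O(\log^{2c}n)$ for every workload $W$ of $R$.

*Proof.* The domain is finite, so every generic query is also produced by the comparison sum. It suffices to treat one term.

Sort the cells of $P\cap X$ by each $f_i$, and form the dyadic blocks of each ordering. For every $c'$-tuple of block sizes, take the common refinement of the corresponding partitions and add $P\setminus X$ as one more part. This gives $O(\log^{c'}n)$ levels.

The condition $f_i(x)<g_i(a)$ selects a prefix of the $i$th ordering. A prefix is a disjoint union of dyadic blocks of distinct sizes, so the product uses at most one part from each level. Finally, $\Delta(A)^2$ equals the number of levels. ∎

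### 4.2 Templates of higher rank

Say that a predicate has *width* at most $\sigma$ if it has the form $Q(\zeta(x),a)$ or $Q(x,\zeta(a))$, where $Q$ is a semialgebraic predicate and $\zeta$ takes values in $\mathbb R^\sigma$. Every template has width at most $q$.

**Proposition 4.2.** Let $\sigma\ge2$. If $F$ is a Boolean combination of $k\ge1$ predicates of width at most $\sigma$, then every matrix $(F(x,a))_{a,x}$ with $n$ columns satisfies
$$\gamma^2=O(n^{1-1/\sigma}\log^{2k-2}n).$$

**Proposition 4.3.** If $R$ is affine in its parameters and $\rho\ge2$, then every workload of $R$ on $n$ cells satisfies $\gamma^2\le n^{1-1/\rho}\log^{O(1)}n$.

Both proofs are in App. A.3.

## 5 Workload Complexity

### 5.1 Examples

**Corollary 5.1.** If a template has at most two attributes or at most two parameters, then $E_R(n)$ is $\Theta(1)$, $\Theta(\log^2n)$, $\Theta(\log^4n)$ or $\Theta(\sqrt n)$.

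All four rates occur.

| Template | $E_R(n)$ |
|---|---|
| Unions of a fixed finite list of regions | $\Theta(1)$ |
| Discs centered at the origin | $\Theta(\log^2n)$ |
| Translates of a fixed polygon | $\Theta(\log^4n)$ |
| Translates of a semialgebraic planar region with a curved side | $\Theta(\sqrt n)$ |
| Balls of radius one in $\mathbb R^d$, $d\ge2$ | $\Theta(n^{1-1/d})$ |
| A disc on two attributes, together with ranges on others | $\sqrt n\,\log^{O(1)}n$ |

For translates of a region bounded by a graph $x_d=h(x')$, the wall is $S=x_d-h(x'-u)$. Its rank is one more than the rank of the Hessian of $h$. For a polygon all walls have rank at most one, and near a convex vertex the workload contains the two-dimensional prefix queries.

### 5.2 Other mechanisms and other measures

**Corollary 5.2.** Fix $\epsilon,\delta>0$ with $\epsilon+\delta\le1/4$. Thm. 3.1 remains true if $\mathrm{MinError}$ is replaced by the least worst-case expected total squared error of any $(\epsilon,\delta)$-differentially private mechanism, over databases of unrestricted size.

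This follows from Prop. 2.1. The gap also persists for $\delta=0$. The lower bounds still apply, and Laplace noise on the levels of Prop. 4.1 gives error $O(\log^{3c}n)$.

The classification has two consequences outside privacy.

*Discrepancy.* The hereditary discrepancy of a matrix with $m$ rows is $\Omega(\gamma/\log m)$ and $O(\gamma\sqrt{\log m})$ [5]. A template has $O(n^p)$ distinct queries on $n$ cells. So the worst-case discrepancy of its generic ranges on $n$ points is either polylogarithmic or $\Omega(n^{1/4}/\log n)$.

*Dynamic range counting.* In the group model of [8] with bounded multiplicity, a data structure is a factorization $W=BA$ with bounded integer entries. Update time is the largest number of nonzeros in a column of $A$, and query time is the largest number in a row of $B$. Their product is $\Omega(\gamma^2)$. With Prop. 4.1, the best product for the generic queries of a template is therefore either $\Theta(\log^{2c}n)$ or $\Omega(\sqrt n)$.

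### 5.3 Limits of the classification

The gap requires generic queries. Suppose ties are allowed in the predicate $x_2=a_1x_1+a_2$, so that the workloads are point–line incidence matrices. For these, $\gamma^2$ is within a constant factor of the degeneracy of the incidence graph [9]. By the Szemerédi–Trotter theorem and its matching example, the worst case is $\Theta(n^{1/3})$.

When $2\le\rho<q$ and the template is not affine in its parameters, our bounds need not meet. An example is counting the stored discs that lie inside a query disc. There Thm. 3.1 gives $\Omega(n^{1/2})$ and $O(n^{2/3})$.

## 6 Related Work

Hierarchical and wavelet strategies for ranges appear in [10, 11], and Prop. 4.1 applies the usual range tree to each term of a comparison sum. Matoušek, Nikolov and Talwar [5] determined $\gamma$ for boxes, and Nikolov [6] treated polytopes with prescribed facet directions. Muthukrishnan and Nikolov [4] obtained the rate $n^{1-1/d}$ for halfspaces, with upper bounds in terms of shatter functions. Our Prop. 4.2 uses the same packing method, combined with the idea behind multilevel range searching. Recent work optimizes the matrix mechanism for marginals and product queries [12, 13].

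The contrast between logarithmic and polynomial discrepancy is familiar from many examples [14]. We know of no earlier theorem that establishes it for all semialgebraic families. The closest in spirit is that of Basit, Chernikov, Starchenko, Tao and Tran [15], who use incidence bounds to separate o-minimal structures that define a field from those that do not. Their dichotomy concerns a whole structure, while ours concerns each predicate.

The proofs borrow three further ideas. The rank of a wall is a form of the rotational curvature of Phong and Stein [16]. Test functions with vanishing moments follow the finite differences of Chazelle, Matoušek and Sharir [17]. Iterated jumps and deletion–restriction come from Varchenko and Gelfand's study of hyperplane arrangements [18]. We adapt them to curved arrangements, whose sign regions can be disconnected.

## 7 Conclusion

For generic queries from a semialgebraic template, polylogarithmic error has one source: the template is a signed sum of orthogonal ranges in suitable coordinates. Strategies made of levels are then optimal up to a constant in the worst case, and the singular value bound certifies this. Every other template has error $\Omega(\sqrt n)$. It remains open whether the rank determines the polynomial exponent for all templates.

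## A Proofs of the Main Theorems

### A.1 The bound at a wall (Proposition 3.1)

Take a wall of rank $\rho$ at $(x_0,u_0)$. The gradient $\nabla_xS(x_0,u)$ cannot vanish for all $u$ near $u_0$, since the rank would then be zero. Rank does not drop under small perturbations, so we may assume $\nabla_xS(x_0,u_0)\ne0$.

Choose $\rho-1$ coordinates of $u$ such that $S$ and the corresponding partial derivatives have independent differentials in $x$. Choose $\rho$ coordinates of $x$ on which they remain independent. Freeze all other coordinates and move $(x_0,u_0)$ to the origin. The map $x\mapsto(S,\nabla_uS)(x,0)$ is now bi-Lipschitz on a small closed ball $U_0\subset\mathbb R^\rho$.

For distinct $x,x'\in U_0$, put
$$\theta(u)=\frac{S(x,u)-S(x',u)}{|x-x'|}.$$
Near $u=0$, each derivative of $\theta$ is bounded uniformly in $x,x'$. One of $|\theta(0)|,|\partial_1\theta(0)|,\dots,|\partial_{\rho-1}\theta(0)|$ is at least $2b$, for a constant $b>0$. So there is a cube $V_0$ around $0$, independent of $x,x'$, on which either $|\theta|\ge b$ throughout or some $|\partial_i\theta|\ge b$ throughout.

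Fix a nonzero smooth function $\chi\ge0$ supported inside $V_0$. Fix a smooth, compactly supported $\psi$ with
$$\int_0^\infty\psi=1,\qquad\int s^j\psi(s)\,ds=0\quad(0\le j\le\rho).$$
Such a $\psi$ exists because these linear conditions are independent. Let $J_0\subset J$ be a compact interval whose interior contains $S(U_0\times V_0)$.

For large $\lambda$, take the cells indexed by $P=U_0\cap\lambda^{-1}\mathbb Z^\rho$, so that $|P|=\Theta(\lambda^\rho)$. Define operators $W,G:\mathbb R^P\to L^2(V_0\times J_0)$ by their columns:
$$W_x(u,t)=F(\xi(x),(u,t)),\qquad G_x(u,t)=\chi(u)\,\psi\big(\lambda(t-S(x,u))\big).$$
Integration in $t$ gives $\langle W_x,G_x\rangle=\pm\lambda^{-1}\int\chi$, with the same sign for all $x$.

Next we bound $\|G\|$. Let $\Psi(s)=\int\psi(r)\psi(r+s)\,dr$. It has compact support, and its moments up to order $\rho$ vanish. With $\ell=\lambda|x-x'|$,
$$\langle G_x,G_{x'}\rangle=\lambda^{-1}\int\chi(u)^2\,\Psi(\ell\,\theta(u))\,du .$$
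If $|\theta|\ge b$, the integral vanishes once $\ell$ exceeds a constant. Otherwise, use $\theta$ as a coordinate in place of $u_i$. The integral becomes $\int\beta(s)\Psi(\ell s)\,ds$, where $\beta$ is smooth with uniformly bounded derivatives. Subtracting the Taylor polynomial of $\beta$ of degree $\rho$ at $0$ shows that it is $O(\ell^{-\rho-2})$.

In all cases, including $x=x'$,
$$|\langle G_x,G_{x'}\rangle|=O\big(\lambda^{-1}(1+\ell)^{-\rho-2}\big).$$
Summing over the lattice, each row of the Gram matrix has absolute sum $O(1/\lambda)$. Hence $\|G\|=O(\lambda^{-1/2})$, and
$$\|W\|_*\ \ge\ |\operatorname{tr}(G^*W)|\,/\,\|G\|\ =\ \Omega(|P|\lambda^{-1/2}).$$

For almost every $(u,t)$ we have $t\ne S(x,u)$ for all $x\in P$. The resulting query is then unchanged by small perturbations of all $p$ parameters, so it is generic. There are finitely many distinct queries. Repeat each in proportion to its measure, using rational approximations. Then (1) gives $E_R(|P|)=\Omega(|P|/\lambda)=\Omega(|P|^{1-1/\rho})$. ∎

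### A.2 The structure theorem (Theorem 4.1)

A *Nash* function is one that is analytic and semialgebraic. We use these standard facts [19].

- A semialgebraic set is a finite disjoint union of *Nash cells*, that is, submanifolds Nash diffeomorphic to some $\mathbb R^e$. The cells can be chosen so that finitely many given semialgebraic functions are Nash and of constant sign on each.
- A Nash function on a connected open set satisfies an irreducible polynomial equation.
- The common zeros of two coprime polynomials have codimension at least two. Removing such a set leaves a connected open set connected.
- *Hardt's theorem.* For a continuous semialgebraic map, the target has a finite semialgebraic partition over whose parts the map is homeomorphic to a product projection.

Let $c$ be the largest integer in $\{0,\dots,q\}$ with $E_R(n)=\Omega(\log^{2c}n)$. It exists because a nonzero generic query gives $E_R(1)\ge1$.

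We prove, by induction on $\dim X$, that for every semialgebraic $X\subseteq\mathbb R^d$ the restriction of $F$ to $X\times\mathbb R^p$ is represented by a comparison sum of degree at most $c$. If $X$ is finite, degree zero suffices.

Representations can be added over finite partitions. We may therefore take $X$ to be a Nash cell, identify it with $\mathbb R^e$, and subdivide both $X$ and the parameter space $Y$. We may also *discard* closed, nowhere dense semialgebraic subsets of either space. Those of $X$ are covered by induction, and those of $Y$ have measure zero.

**Step 1: the boundary lies on comparisons.** The function $F$ is determined by the signs of finitely many irreducible polynomials, no two proportional. Let $N$ be the set where two of them vanish, or where one vanishes together with one of its first partial derivatives that is not identically zero. Then $N$ has codimension at least two.

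Call one of the polynomials $\Phi$ *essential* if $F$ differs on the two sides of $\{\Phi=0\}$ at some point outside $N$. Consider a connected open set that avoids the zeros of the essential polynomials. It stays connected when $N$ is removed. So $F$ is constant on it, outside the zeros of the other polynomials.

If an essential $\Phi$ involves only $x$ or only $a$, discard its zeros. Otherwise, near a point witnessing that it is essential, its zero set is a wall $t=S(x,u)$ with $S$ Nash and $\nabla_xS\ne0$.

This wall has rank at most one, so every $\partial_{u_l}\nabla_xS$ is a multiple of $\nabla_xS$. Thus the direction of $\nabla_xS(x,u)$ does not depend on $u$. Put $f(x)=S(x,u_0)$, where $u_0$ belongs to the witnessing point. Locally $S(x,u)=S_1(f(x),u)$ for a Nash function $S_1$ with $S_1(s,u_0)=s$. Solving $t=S_1(s,u)$ for $s$ shows that the wall is locally
$$\{f(x)=g(a)\},$$
with $g$ Nash and nonconstant.

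We now make this description global. Let $Q_f(x,s)$ and $Q_g(a,s)$ be irreducible real polynomials vanishing at $s=f(x)$ and $s=g(a)$. Their resultant in $s$ vanishes on a piece of $\{\Phi=0\}$ of codimension one, so it is divisible by $\Phi$. Discard the zeros of their leading coefficients and discriminants. At every remaining zero of $\Phi$, the two polynomials have a common complex root.

Subdivide $X$ and $Y$ into open Nash cells. On these the roots are functions with Nash real and imaginary parts. No root of $Q_g$ is constant. Otherwise its minimal polynomial over $\mathbb R$ would divide $Q_g$, and irreducibility would force $g$ to be constant. For each pair of roots, compare their real parts or their imaginary parts, choosing a part that is nonconstant on $Y$.

We have reached the following situation. The sets $X$ and $Y$ are connected and open. There are Nash maps $f:X\to\mathbb R^k$ and $g:Y\to\mathbb R^k$, with every $g_i$ nonconstant. Put
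$$\varphi_i=g_i(a)-f_i(x),\qquad H_i=\mathbf 1[\varphi_i>0].$$
Outside a lower-dimensional set, $F$ agrees with a locally constant function on $\{\varphi_i\ne0\text{ for all }i\}$. The $x$ over which that exceptional set has a $p$-dimensional fiber form a lower-dimensional subset of $X$. We discard its closure along with the sets of Step 2, and replace $F$ by the locally constant function. This does not change the generic queries.

**Step 2: making the intersections smooth.** For $I\subseteq[k]$, let
$$Z_I=\{(x,a):f_I(x)=g_I(a)\}.$$
Before discarding anything further, form the Zariski closures of $f_I(X)$ and $g_I(Y)$. They are irreducible, because the maps are analytic on connected sets. Call $I$ *matched* if the two closures coincide, and then let $r(I)$ be their dimension. Subsets of matched sets are matched.

If $I$ is not matched, some polynomial vanishes on one closure but not on the other. Discard the zeros of its nonzero pullback to $X$ or $Y$. Then $Z_I$ is empty.

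If $I$ is matched, discard the points that $f_I$ or $g_I$ sends to a singular point of the closure. Also discard those where the derivative has rank below $r(I)$. Both maps are now submersions into one manifold $M_I$ of dimension $r(I)$. Hence $Z_I$ is a closed submanifold of codimension $r(I)$, possibly empty. Along it, the differentials $d\varphi_i$, $i\in I$, have rank $r(I)$.

For matched $I$, define the set of *transverse* indices
$$T(I)=\{j:\ I+j\text{ is matched and }r(I+j)=r(I)+1\},$$
where $I+j$ means $I\cup\{j\}$. We record three properties.

- **(a)** If $j\in T(I)$, then $\varphi_j$ has nonzero differential on $Z_I$ along $Z_{I+j}$. If $j\notin T(I)$, then $Z_{I+j}$ is open and closed in $Z_I$, so the sign of $\varphi_j$ is locally constant on $Z_I$.
- **(b)** If $j\in T(I)$, then $T(I+j)\subseteq T(I)$. This holds because $r$ is the rank of the differentials $df_i$ at any point of $X$.
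- **(c)** Let $j\in T(I)$ and $i\in T(I)\setminus T(I+j)$. Near any point of $Z_{I+j}$, the set $Z_{I+i}$ is empty or equals $Z_{I+j}$. Indeed, if the point lies in both, then $Z_{I+i+j}$ has the same dimension as both and is open in both.

**Step 3: jumps.** For matched $I$ and $K\subseteq[k]$, let $\mathcal C(I,K)$ be the set of locally constant integer functions on
$$Z_I\setminus\bigcup_{i\in K\cap T(I)}Z_{I+i}.$$
This domain is dense in $Z_I$, so restriction embeds $\mathcal C(I,K)$ in $\mathcal C(I,[k])$. We have $F\in\mathcal C(\emptyset,[k])$.

Let $G\in\mathcal C(I,K)$ and $j\in T(I)$. Take a point of $Z_{I+j}$ at which $\varphi_i\ne0$ for all $i\in K\cap T(I+j)$. By (a) and (c), near this point $G$ is constant on each side of $Z_{I+j}$ in $Z_I$. Let $\partial_jG$ be the value on the side $\varphi_j>0$ minus the value on the other side. Then
$$\partial_jG\in\mathcal C(I+j,\ K\setminus\{j\}).$$
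The *order* of $G$ is the largest $s$ for which some $\partial_{j_s}\cdots\partial_{j_1}G$ is nonzero, or $0$ if there is none. Discarding further sets does not increase it.

**Lemma A.1.** A product of $s$ of the $H_i$ with a locally constant coefficient, restricted to $Z_I$, has order at most $s$.

*Proof.* Work near a point of $Z_{I+j}$. By (a) and (c), the factors with $i\notin T(I+j)$ multiply to a function of the sign of $\varphi_j$. The jump is therefore a constant times the product of the other factors. The constant is zero if all factors have $i\in T(I+j)$. So each nonzero jump locally removes at least one factor. ∎

**Lemma A.2.** Let $G\in\mathcal C(I,K)$ have order at most $s$. After discarding, $G$ equals a polynomial of degree at most $s$ in the $H_i$, $i\in K\cap T(I)$, whose coefficients are locally constant integer functions on $X\times Y$.

*Proof.* Use induction on $|K|$, for all $I$ and all open semialgebraic subsets of $X$ and $Y$.

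Suppose first that $K\cap T(I)$ is empty, so that $G$ is locally constant on all of $Z_I$. By Hardt's theorem, partition $\mathbb R^I$ into finitely many connected semialgebraic sets $D$ over which both $f_I$ and $g_I$ are product projections. Let $X'$ and $Y'$ be components of $f_I^{-1}(D)$ and $g_I^{-1}(D)$. Then $Z_I\cap(X'\times Y')$ is homeomorphic to the product of $D$ and two connected fibers, so $G$ is constant on it. Thus $G$ is an integer combination of the functions $\mathbf 1_{X'}(x)\mathbf 1_{Y'}(a)$. These become locally constant once the boundaries of the sets $X'$ and $Y'$ are discarded.

Otherwise choose $j\in K\cap T(I)$ and put $K'=K\setminus\{j\}$. If $s=0$, then $\partial_jG=0$ and we put $L=0$. If $s\ge1$, induction writes $\partial_jG$ as a polynomial $L$ of degree at most $s-1$ in the $H_i$, $i\in K'\cap T(I+j)$. By (b), these indices lie in $K'\cap T(I)$.

Consider $G'=G-LH_j$ on $Z_I$. Take a point of $Z_{I+j}$ that lies on no $Z_{I+i}$ with $i\in K'\cap T(I)$. Near it, $L$ is constant and equals the jump of $G$. So $G'$ extends across the point as a locally constant function, and $G'\in\mathcal C(I,K')$. By Lemma A.1 its order is at most $s$. Apply the induction hypothesis to $G'$ and add back $LH_j$. ∎

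The sets $X$ and $Y$ have finitely many components. So Lemma A.2 represents $F$ by a comparison sum whose degree is at most the order of $F$. The next lemma shows that this order is at most $c$, which completes the proof of Thm. 4.1.

**Step 4: an iterated jump gives a hard workload.**

**Lemma A.3.** If $F$ has order $s\ge1$, then $s\le q$ and $E_R(n)=\Omega(\log^{2s}n)$.

*Proof.* Renumber so that $\partial_s\cdots\partial_1F$ is nonzero at a point $z$ of its domain. Then $r([l])=l$ for $l\le s$. So $f_{[s]}$ and $g_{[s]}$ are submersions into $\mathbb R^s$, and $s\le q$.

Translate their common value at $z$ to $0$. Choose smooth local sections $x(v)$ and $a(w)$ through $z$, with $f_{[s]}(x(v))=v$ and $g_{[s]}(a(w))=w$. Restrict $v,w$ to a small cube around $0$. Every $\varphi_i$ that is nonzero at $z$ then stays nonzero.

Suppose $\varphi_i(z)=0$. Then $[s]+i$ is matched. Since $z$ lies in the domain of the iterated jump, $i\notin T([s])$, so $r([s]+i)=s$. The manifold $M_{[s]+i}$ is therefore locally a graph over the first $s$ coordinates. Hence there is one smooth function $h_i$ with
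$$\varphi_i(x(v),a(w))=h_i(w)-h_i(v).$$
Let $l(i)$ be the least $l$ with $r([l]+i)=l$. It is at least $1$ because $g_i$ is nonconstant. The ranks are constant on $X$, so $h_i$ depends only on the first $l(i)$ coordinates, and its partial derivative in coordinate $l(i)$ is nonzero.

For a small $\kappa>0$ and a sign vector $\omega\in\{0\}^l\times\{\pm1\}^{s-l}$, define
$$D_\omega=\big\{(v,w):\ \operatorname{sign}(w-v)=\omega,\ \ |w_j-v_j|<\kappa|w_{j+1}-v_{j+1}|\ \text{ for }l<j<s\big\}.$$
This set is convex and maps into $Z_{[l]}$. If $i\in T([l])$ and $\varphi_i(z)=0$, then $l(i)>l$. By the mean value theorem, $h_i(w)\ne h_i(v)$ on $D_\omega$ once $\kappa$ is small. So $\partial_l\cdots\partial_1F$ is defined and constant on $D_\omega$. Call this value $F_\omega$.

For $l\ge1$, perturbing $w_l$ moves a point of $D_\omega$ into one of the two sets obtained by changing $\omega_l$ to $+1$ or $-1$. Thus $F_\omega$ is the difference of their values. Iterating gives
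$$\sum_{\omega\in\{\pm1\}^s}\omega_1\cdots\omega_s\,F_\omega=\partial_s\cdots\partial_1F(z)\ne0. \tag{3}$$

Fix an integer $b$. Take cells indexed by $\alpha\in[b]^s$ and queries indexed by $\beta\in[b]^s$, with
$$v_l=2\alpha_l\,\tau^{s+1-l},\qquad w_l=(2\beta_l+1)\,\tau^{s+1-l}.$$
For small $\tau>0$, each pair $(v,w)$ lies in some $D_\omega$ with $\omega\in\{\pm1\}^s$. No $\varphi_i$ vanishes there, so the queries are generic.

The entry of the workload depends only on the $s$ bits $\mathbf 1[\alpha_l\le\beta_l]$. Expand it as a multilinear polynomial in these bits. By (3), the top coefficient is nonzero. So $W$ is a fixed linear combination of Kronecker products of $s$ matrices of size $b\times b$. Each factor is the prefix matrix $\Pi=(\mathbf 1[\alpha\le\beta])$ or the all-ones matrix, and $\Pi^{\otimes s}$ has a nonzero coefficient.

The singular values of $\Pi$ are $\big(2\sin\frac{(2j-1)\pi}{4b+2}\big)^{-1}$ for $1\le j\le b$, so $\|\Pi\|_*=\Theta(b\log b)$. The all-ones matrix has $\|\cdot\|_*=b$. This norm is multiplicative under Kronecker products, so the triangle inequality gives $\|W\|_*=\Omega(b^s\log^sb)$. Apply (1) with $m=n=b^s$. ∎

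### A.3 Upper bounds at higher rank

We use two published results.

*Packing* [20; 14, Ch. 5]. Consider a fixed semialgebraic family of sets indexed by $\mathbb R^\sigma$, and any finitely supported probability measure. A subfamily whose pairwise symmetric differences have measure above $\eta$ has $O(\eta^{-\sigma})$ members.

*Sparsification* [21]. For vectors $y_i\in\mathbb R^n$, there are weights $s_i\ge0$, at most $4n$ of them nonzero, with
$$\sum y_iy_i^T\ \preceq\ \sum s_iy_iy_i^T\ \preceq\ 9\sum y_iy_i^T.$$

**Lemma A.4.** A matrix $W$ with $n$ columns has a submatrix $W'$ with at most $8n$ rows such that $\gamma(W)\le3\gamma(W')$.

*Proof.* Take optimal $\mu,\nu$ in (2), and sparsify the vectors $\sqrt{\mu_i}\,(w_i,1)$, where $w_i$ is row $i$. Replacing $\mu_i$ by $s_i\mu_i$ does not decrease the norm in (2). The last coordinate shows that the new weights sum to at most $9$. Normalize them. ∎

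So a bound on $\gamma^2$ of the form $O(n^\vartheta\log^jn)$ in terms of the number of columns is equivalent to the same bound in terms of the number of rows.

**Proof of Proposition 4.2.** Put $\vartheta=1-1/\sigma$. A Boolean combination is a linear combination of products, so it suffices to treat a product of $k$ predicates. We use induction on $k$.

Write the matrix as an entrywise product $W\circ M$, where $W$ comes from one predicate and $M$ from the others. By Lemma A.4 we may transpose the problem. So assume that the columns of $W$ are indexed through $\mathbb R^\sigma$. Fix $\mu,\nu$ in (2), positive without loss of generality. Measure the distance between two columns of $W$ by the $\mu$-mass of the rows on which they differ.

For each $i\ge0$, choose a maximal set of columns with pairwise distances above $2^{-i}$. Its size is $K_i\le\min(n,O(2^{i\sigma}))$, and $K_0=1$. For large $i$ it contains every distinct column. Link each column chosen at stage $i\ge1$ to one at stage $i-1$ within distance $2^{1-i}$.

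Telescoping along these links writes $W$ as a finite sum $\sum_iD_i$. The matrix $D_i$ has entries in $\{0,\pm1\}$, and its columns fall into at most $K_i$ groups. Within a group the columns are equal, and their support has $\mu$-mass at most $2^{1-i}$.

Let $\Gamma(s)$ bound $\gamma^2$ for any $s$ columns of $M$. Consider a group of $n_j$ columns with $\nu$-mass $\nu_j$. By (2), it contributes at most $\sqrt{2^{1-i}\nu_j\Gamma(n_j)}$ to the weighted norm of $D_i\circ M$. By Cauchy–Schwarz, the weighted norm of $W\circ M$ is at most
$$\sum_{i\ge0}\Big(2^{1-i}\sum_j\Gamma(n_j)\Big)^{1/2}, \tag{4}$$
where the inner sum runs over the groups of $D_i$.

If $k=1$, then $M$ is all ones and $\Gamma=1$. The inner sum is at most $K_i$. Since $\sigma\ge2$, the resulting bounds on the terms of (4) increase geometrically until $2^{i\sigma}\approx n$ and then decrease geometrically. Their sum is $O(n^{\vartheta/2})$.

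If $k\ge2$, induction allows $\Gamma(s)=Cs^\vartheta$ for $s\le n$, with $C=O(\log^{2k-4}n)$. By concavity, $\sum_jn_j^\vartheta\le K_i^{1/\sigma}n^\vartheta$. Also $2^{-i}K_i^{1/\sigma}\le\min(O(1),2^{-i}n^{1/\sigma})$. Hence (4) is $O(\sqrt C\,n^{\vartheta/2}\log n)$, as required. ∎

**Proof of Proposition 4.3.** Partition $\mathbb R^d$ into Nash cells on which all coefficient functions $h_j$ are Nash and of constant sign. On a cell, a defining function that does not involve $a$ has constant sign. Divide each of the others by its first nonzero coefficient $h_j$ with $j\ge1$. Refine the partition so that any two normalized coefficient vectors agree everywhere or nowhere on each cell, and merge those that agree.

It suffices to treat one cell $X$. For each $x\in X$, the defining functions now give distinct hyperplanes in parameter space. Call a function *essential* if, for some $x\in X$, the value of $F(x,\cdot)$ changes across its hyperplane at a point on no other hyperplane.

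Near such a point the hyperplanes form a wall $t=S(x,u)$ with $S$ affine in $u$. For fixed $u$, the vector $(S,\nabla_uS)$ is an invertible linear function of the remaining normalized coefficients. So the wall has the same rank as the coefficient map. That map is analytic on a connected set, and therefore attains its largest rank on every open subset. Hence its image has dimension at most $\rho$. A semialgebraic set of dimension at most $\rho$ has a semialgebraic injection into $\mathbb R^\rho$. So the sign conditions on an essential function have width at most $\rho$.

For fixed $x$, a region on which the essential functions have given nonzero signs is convex. As in Step 1 of App. A.2, $F(x,\cdot)$ is constant almost everywhere on it. So for every $x\in X$ and almost every $a$,
$$F(x,a)=\sum_\omega\phi_\omega(x)\ \mathbf 1[\text{the essential functions have signs }\omega\text{ at }(x,a)],$$
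with $\phi_\omega(x)\in\{0,1\}$. Multiplying columns by $\phi_\omega$ does not increase $\gamma$. Apply Prop. 4.2 with $\sigma=\rho$ to each term. ∎

### A.4 Arbitrary mechanisms (Proposition 2.1)

Put $\kappa=\epsilon+\delta$. The output distributions on neighboring databases are within total variation distance $\kappa$.

Draw $\mathbf h$ uniformly from $\{0,\dots,N\}^n$, and let $Z=\mathcal K(\mathbf h)-W\mathbf h$. Adding a record to cell $j$ changes the distribution of $\mathbf h$ by $1/(N+1)$ in total variation. So $Z$ and $Z+W_j$ are within distance $\kappa+1/(N+1)$, where $W_j$ is column $j$.

Let $k=\lfloor1/(3\kappa)\rfloor\ge1/(6\kappa)$. For large $N$, the vectors $Z$ and $Z+kW_j$ are within distance $1/2$.

Fix a vector $v$ and put $s=k|v^TW_j|$. If $\Pr[|v^TZ|<s/2]$ were at least $4/5$, the same event would have probability at most $1/5$ for $Z+kW_j$. This contradicts the distance bound. Hence $\mathbb E(v^TZ)^2\ge s^2/20$.

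With $\Sigma=\mathbb E\,ZZ^T$, we obtain $\Sigma\succeq(k^2/20)\,W_jW_j^T$ for every $j$. Therefore $W=\Sigma^{1/2}A$ for some $A$ with $\Delta(A)^2\le20/k^2$, and
$$\mathrm{MinError}(W)\le20\operatorname{tr}(\Sigma)/k^2\le720\,\kappa^2T.\qquad∎$$
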